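\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,cite,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Exact Consensus with a Fixed Tolerance in Sensitivity-Assisted ADMM for Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the sensitivity-assisted ADMM of Krishnamoorthy and Kungurtsev for nonconvex distributed learning. The method replaces local solves by a tangential predictor, and takes corrector steps when an optimality residual exceeds a fixed tolerance $D$. Its convergence theorem asserts that steps and consensus errors are asymptotically $O(D^2)$. We prove that, for every sufficiently small fixed $D$, they are square summable, and that an infinite run contains only finitely many corrector steps and full solves. For analytic losses and a semialgebraic regularizer, the iterates converge. We assume a bounded sublevel set in which the components of the stationary set have diameter below $\rho/(30M)$, where $\rho$ is the penalty and $M$ is the Lipschitz constant of the Hessians. This threshold is sharp up to an absolute factor, beyond which even the $O(D^2)$ bound is false. One extra local test gives square summability with no assumption on sublevel sets or stationary points.
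\end{abstract}

\section{Introduction}
When training data are spread over many machines, a common model can be fitted by giving each worker its own copy of the parameters and forcing the copies to agree. The alternating directions method of multipliers (ADMM) is a standard way to do so \cite{boyd}. For nonlinear models, its dominant cost is the nonlinear program (NLP) that every worker solves in every iteration.

Krishnamoorthy and Kungurtsev \cite{KK} reduce this cost by exploiting the fact that consecutive NLPs differ only in a parameter. Their sensitivity-assisted ADMM (sADMM) updates the local solution by a tangential predictor, which costs one linear solve. Newton corrector steps follow if the optimality residual exceeds a tolerance $D$. The NLP is solved in full if the primal residual exceeds a threshold $R$.

Their main theorem \cite[Theorem 2]{KK} states that the steps are asymptotically bounded by some $\tilde D$ proportional to $D^2$, and that limit points violate consensus by $O(D^2)$. It leaves open whether the iterates come to rest, whether the workers reach agreement, and whether the expensive branches of the algorithm ever stop being used. Moreover, the telescoping argument given for it controls only averages of squared steps, and Section~\ref{sec:examples} shows that the statement needs an additional hypothesis.

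\paragraph*{Related work}
Nonconvex ADMM with exact solves is analyzed in \cite{hong,lipong,wyz}, and tight parameter ranges are given in \cite{TP}. With inexact solves, the bounds of \cite{feddr,fedadmm} control an averaged squared stationarity measure up to the average squared tolerance. Vanishing residuals are obtained from square-summable tolerances \cite{feddr,fedadmm}, geometrically decreasing tolerances \cite{zhouli}, or relative error tests \cite{swz}. The method of \cite{dqm} takes a Newton step in every iteration and converges for strongly convex problems.

For errors that do not vanish, the theory of gradient and proximal methods gives convergence to a neighborhood of the stationary set \cite{SZ,sra,TD,BLMP}. For example, for an analytic objective, bounded iterates and a bias of size $D$, the asymptotic gradient norm is bounded by $O(\sqrt D)$ in \cite[Theorem 2.1]{TD}. An analysis that uses only the size of the errors cannot show that ADMM steps vanish, since alternating errors keep the iterates moving even on a quadratic.

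Our analysis uses how the errors arise. Several of its ingredients are borrowed. The basic descent estimate follows \cite{hong,KK}. The quadratic local error of a tangential predictor is classical \cite{AG}. Tracking a gradient by Hessian-vector products with occasional resets appears in \cite{arjevani}. Refreshing an estimate when the iterate leaves a ball, as we do in Section~\ref{sec:anchored}, is used for Hessians in \cite{adil}. The last step of our finite-length proof is the usual {\L}ojasiewicz argument \cite{AB}.

\paragraph*{Main contribution}
We show that the total variation of the sADMM residual is controlled by the \emph{squared} steps, and build from this a Lyapunov function that decreases although the errors need not vanish. This has three consequences.
\begin{itemize}
\item For the unmodified algorithm with a small fixed $D$, one can take $\tilde D=0$. Consensus is exact in the limit, the whole run uses $O(1/D)$ corrector steps and $O(1+R^{-2})$ full solves, and for analytic data the iterates converge (Theorem~\ref{thm:main}). The basic penalty condition is weaker than in \cite{KK}, and we add the geometric Assumption~\ref{as:geo}.
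\item One additional test gives square-summable steps and exact consensus without that assumption, for an explicit range of $D$ (Theorem~\ref{thm:anchored}). Exact stationarity then follows from any vanishing sequence of tolerances in that range, however slowly it decays.
\item For the unmodified algorithm, the threshold in Assumption~\ref{as:geo} is sharp up to an absolute constant. Beyond it, the steps can remain of order $D$ forever on a fixed smooth coercive problem (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Problem formulation}
Let $J_i$ be the loss on the data of worker $i$, and let $h$ be a regularizer. The learning problem is
\begin{equation}
\min_{x\in\R^n} F(x):=h(x)+\sum_{i=1}^N J_i(x).
\end{equation}
We write $\partial F=\partial h+\sum_i\nabla J_i$ and call $x$ stationary if $0\in\partial F(x)$. Sums over $i$ run from $1$ to $N$. Introducing local copies $x_i$ and constraints $x_i=x_0$ gives the augmented Lagrangian
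\[
\Lag=h(x_0)+\sum_i\Lag_i(x_i,x_0,\lambda_i),\qquad
\Lag_i=J_i(x_i)+\ip{\lambda_i}{x_i-x_0}+\frac\rho2\|x_i-x_0\|^2,
\]
with penalty $\rho>0$. From $\{x_i^0\},\{\lambda_i^0\}$, ADMM iterates
\begin{subequations}
\begin{align}
x_0^{k+1}&=\arg\min_{x_0}\Lag(\{x_i^k\},x_0,\{\lambda_i^k\}),\label{eq:x0}\\
x_i^{k+1}&\approx\arg\min_{x_i}\Lag_i(x_i,x_0^{k+1},\lambda_i^k),\label{eq:xi}\\
\lambda_i^{k+1}&=\lambda_i^k+\rho(x_i^{k+1}-x_0^{k+1}).\label{eq:dual}
\end{align}
\end{subequations}

\begin{assume}\label{as:basic}
\leavevmode
\begin{enumerate}
\item $h:\R^n\to\R$ is convex, and $F_*:=\inf F>-\infty$.
\item Each $J_i$ is $C^2$ with $\|\nabla^2J_i\|\le L_i$, and $\nabla^2J_i$ is Lipschitz with constant $M>0$.
\item $\rho\gamma_i>6L_i^2$, where $\gamma_i:=\rho+\inf_x\lambda_{\min}(\nabla^2J_i(x))$ is the strong convexity modulus of $\Lag_i$ in $x_i$.
\end{enumerate}
\end{assume}
The third condition holds if $\rho>3\max_iL_i$, and is weaker than the condition $\rho\gamma_i\ge8L_i^2$ of \cite{KK}. The constant $M$ quantifies the smoothness behind the quadratic predictor estimate \cite[eq.~(11)]{KK}; see also Remark~\ref{rem:local}. We shall use
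\begin{equation}\label{eq:const}
\rho>2L_i,\qquad \gamma_i>\frac{2\rho}3,\qquad q:=\max_i\frac{\rho+L_i-\gamma_i}{\gamma_i}<1 .
\end{equation}
The first inequality follows from $\rho(\rho+L_i)\ge\rho\gamma_i>6L_i^2$. The other two follow from $\gamma_i\ge\rho-L_i$ when $\rho>3L_i$, and from $\gamma_i>6L_i^2/\rho$ when $\rho\le3L_i$.

\section{Sensitivity-assisted ADMM}
The gradient of the subproblem \eqref{eq:xi} is
\[
G_i^{k+1}(x):=\nabla J_i(x)+\lambda_i^k+\rho(x-x_0^{k+1}),
\]
and its Hessian is $\mathcal M_i(x):=\nabla^2J_i(x)+\rho I$. By \eqref{eq:dual}, the optimality residual is
\begin{equation}\label{eq:res}
\epsilon_i^k:=G_i^k(x_i^k)=\nabla J_i(x_i^k)+\lambda_i^k,\qquad k\ge1 .
\end{equation}
For $k\ge1$, the tangential predictor of \cite{KK} is
\begin{equation}\label{eq:pred}
\hat x_i^{k+1}:=x_i^k-\mathcal M_i(x_i^k)^{-1}\big[\lambda_i^k-\lambda_i^{k-1}-\rho(x_0^{k+1}-x_0^k)\big].
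\end{equation}
We put $\hat\epsilon_i^{k+1}:=G_i^{k+1}(\hat x_i^{k+1})$. Both quantities are defined whether or not the worker computes them. A corrector step is
\begin{equation}\label{eq:corr}
x\leftarrow x-\mathcal M_i(x)^{-1}G_i^{k+1}(x).
\end{equation}
Algorithm~\ref{alg} is \cite[Algorithm 1]{KK} in this notation. Its first iteration is a full solve, because the predictor needs a previous subproblem.

\begin{algorithm}[t]
\caption{sADMM \cite{KK}}\label{alg}
\begin{algorithmic}[1]
\Require $\{x_i^0\}$, $\{\lambda_i^0\}$, and $\rho,D,R>0$
\For{$k=0,1,2,\dots$}
\State compute $x_0^{k+1}$ by \eqref{eq:x0}
\For{each worker $i$}
\If{$k=0$ or $\|x_i^k-x_0^k\|>R$}
\State compute $x_i^{k+1}$ by solving \eqref{eq:xi} exactly
\Else
\State $x_i^{k+1}\leftarrow\hat x_i^{k+1}$\label{line:pred}
\While{$\|G_i^{k+1}(x_i^{k+1})\|>D$}
\State apply \eqref{eq:corr} to $x_i^{k+1}$
\EndWhile
\EndIf
\State compute $\lambda_i^{k+1}$ by \eqref{eq:dual}
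\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Most of the analysis does not depend on the switching rule, so we allow any rule.

\begin{defn}[Admissible run]
A sequence obeying \eqref{eq:x0} and \eqref{eq:dual} is $D$-\emph{admissible} if $\epsilon_i^1=0$ and $\|\epsilon_i^k\|\le D$ for all $i$ and $k\ge1$, and each update $x_i^{k+1}$ with $k\ge1$ is of one of two types. A \emph{predicted} update takes $\hat x_i^{k+1}$. A \emph{corrected} update either applies one or more corrector steps to $\hat x_i^{k+1}$, or solves \eqref{eq:xi} exactly.
\end{defn}

\begin{lemma}\label{lem:newton}
Under Assumption~\ref{as:basic}, a corrector step turns a residual $e=G_i^{k+1}(x)$ into a residual $e^+$ with
\[
\|e^+\|\le\min\Big\{q\|e\|,\ \frac{M}{2\gamma_i^2}\|e\|^2\Big\}.
\]
In particular, the while loop terminates and Algorithm~\ref{alg} generates a $D$-admissible run.
\end{lemma}
\begin{proof}
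The step $s=-\mathcal M_i(x)^{-1}e$ satisfies $\|s\|\le\|e\|/\gamma_i$, and
\[
e^+=\int_0^1\big(\mathcal M_i(x+\tau s)-\mathcal M_i(x)\big)s\,d\tau .
\]
Both matrices have spectrum in $[\gamma_i,\rho+L_i]$. Their difference therefore has norm at most $\min\{\rho+L_i-\gamma_i,\,M\tau\|s\|\}$.
\end{proof}

\section{Convergence properties}\label{sec:conv}
Throughout this section Assumption~\ref{as:basic} holds. We set
\begin{equation}
r:=\frac{\rho}{30M},\qquad \bar D:=\frac{\rho r}{12}=\frac{\rho^2}{360M},
\end{equation}
and consider a $D$-admissible run with $0<D\le\bar D$. For $k\ge1$, let $\Lag^k$ be the value of $\Lag$ at the $k$th iterate, and write
\begin{gather*}
d_i^k:=x_i^{k+1}-x_i^k,\qquad u_i^k:=x_i^k-x_0^k,\qquad \Delta\epsilon_i^k:=\epsilon_i^{k+1}-\epsilon_i^k,\\
\delta_k^2:=N\|x_0^{k+1}-x_0^k\|^2+\sum_i\|d_i^k\|^2,\qquad \Gamma:=\Lag^1-F_* .
\end{gather*}
When $i$ and $k$ are fixed, we omit them and mark the index $k+1$ by a plus sign. The next assumption is not used before Lemma~\ref{lem:anchors}.

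\begin{assume}\label{as:geo}
For a given $\ell>F_*$, the set $\mathcal K:=\{F\le\ell\}$ is bounded, and every connected component of $S:=\{x\in\mathcal K:0\in\partial F(x)\}$ has diameter less than $r$.
\end{assume}
If $F$ is coercive and has at most countably many stationary points, degenerate or not, this holds with no further condition on $\rho$. For an arbitrary coercive $F$, it holds once $\rho>30M\diam S$.

The first estimate replaces the bound $\|\Delta\epsilon_i^k\|\le2D$ on which \cite{KK} relies.

\begin{lemma}\label{lem:var}
Fix $i$ and $k\ge1$, and let $t:=\frac M2\|d\|^2$. A predicted update satisfies
\begin{equation}\label{eq:P}
\lambda^+-\lambda=-\nabla^2J_i(x)d,\qquad \|\Delta\epsilon\|\le t .
\end{equation}
A corrected update satisfies
\begin{gather}
\gamma_i\|x^+-\hat x^+\|\le\|\Delta\epsilon\|+t,\qquad \|\epsilon^+-\hat\epsilon^+\|\le2\|\Delta\epsilon\|+2t,\label{eq:C1}\\
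\|\epsilon^+\|\le\tfrac13\|\epsilon\|+t .\label{eq:C2}
\end{gather}
In both cases,
\begin{equation}\label{eq:var}
\|\Delta\epsilon\|+2\big(\|\epsilon^+\|-\|\epsilon\|\big)\le3t .
\end{equation}
\end{lemma}
\begin{proof}
Let $w=\nabla J_i(x^+)-\nabla J_i(x)-\nabla^2J_i(x)d$, so that $\|w\|\le t$. Subtracting $G_i^k(x)$ from $G_i^{k+1}(x^+)$ and using \eqref{eq:pred} gives
\[
\Delta\epsilon=w+\mathcal M_i(x)(x^+-\hat x^+).
\]
If $x^+=\hat x^+$, this identity and \eqref{eq:res} give \eqref{eq:P}. In general it gives the first bound in \eqref{eq:C1}. The second follows because $G_i^{k+1}$ is Lipschitz with constant $\rho+L_i<2\gamma_i$.

Inequality \eqref{eq:C2} is immediate if $t\ge D$ or if the solve is exact. Otherwise, \eqref{eq:C1} yields
\[
\|\hat\epsilon^+\|\le3\|\epsilon^+\|+2\|\epsilon\|+2t\le7D .
\]
Apply the quadratic bound of Lemma~\ref{lem:newton} to the first corrector step, and the linear bound to any later ones. By \eqref{eq:const} and $D\le\bar D$,
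\[
\|\epsilon^+\|\le\frac{9M}{8\rho^2}\cdot7D\,\|\hat\epsilon^+\|\le\frac19\|\hat\epsilon^+\|.
\]
The last two displays give $6\|\epsilon^+\|\le2\|\epsilon\|+2t$, which implies \eqref{eq:C2}.

Finally, the left side of \eqref{eq:var} is at most $3\|\Delta\epsilon\|$, and also at most $3\|\epsilon^+\|-\|\epsilon\|$. Use \eqref{eq:P} or \eqref{eq:C2}, respectively.
\end{proof}

\begin{lemma}\label{lem:desc}
(Compare \cite[Lemma 2.2]{hong} and \cite[Lemma 2]{KK}.) For $k\ge1$,
\[
\Lag^{k+1}-\Lag^k\le-\frac\rho5\delta_k^2+\sum_i\Big(\ip{\epsilon_i^{k+1}}{d_i^k}+r\|\Delta\epsilon_i^k\|\Big).
\]
\end{lemma}
\begin{proof}
By strong convexity, the update of $x_0$ lowers $\Lag$ by at least $\frac{N\rho}2\|x_0^{k+1}-x_0^k\|^2$, and the update of $x_i$ changes it by at most $\ip{\epsilon^+}{d}-\frac{\gamma_i}2\|d\|^2$. By \eqref{eq:res}, the update of $\lambda_i$ adds
\[
\frac1\rho\|\lambda^+-\lambda\|^2\le\frac1\rho\big(L_i\|d\|+\|\Delta\epsilon\|\big)^2
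\le\frac{6L_i^2}{5\rho}\|d\|^2+\frac6\rho\|\Delta\epsilon\|^2
\le\frac{\gamma_i}5\|d\|^2+r\|\Delta\epsilon\|,
\]
where we used $\|\Delta\epsilon\|\le2\bar D$. It remains to note that $\gamma_i/2-\gamma_i/5\ge\rho/5$.
\end{proof}

\begin{remark}\label{rem:init}
Suppose $x_i^0=x^0$ and $\lambda_i^0=-\nabla J_i(x^0)$ for all $i$. The same proof then applies at $k=0$, with $x_0^0:=x^0$ and $\epsilon_i^0:=0$, and gives $\Lag^1\le F(x^0)$. Thus $\Lag^1$ can be bounded independently of $\rho$.
\end{remark}

\begin{lemma}\label{lem:bounds}
(Compare \cite[Lemma 2.3]{hong}.) For $k\ge1$,
\begin{gather}
\frac\rho4\sum_i\|u_i^k\|^2\le\Lag^k-F(x_0^k)-\sum_i\ip{\epsilon_i^k}{u_i^k}\le\rho\sum_i\|u_i^k\|^2,\label{eq:sand}\\
\|u_i^{k+1}\|\le\tfrac12\|d_i^k\|+\|\Delta\epsilon_i^k\|/\rho,\label{eq:u}\\
\dist\Big(\sum_i\epsilon_i^{k+1},\,\partial F(x_0^{k+1})\Big)\le\rho\sum_i\Big(\|d_i^k\|+\tfrac12\|u_i^{k+1}\|\Big).\label{eq:stat}
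\end{gather}
\end{lemma}
\begin{proof}
Recall that $L_i<\rho/2$. For \eqref{eq:sand}, substitute $\lambda_i=\epsilon_i-\nabla J_i(x_i)$ in $\Lag$ and use
\[
\big|J_i(x_i)-\ip{\nabla J_i(x_i)}{u_i}-J_i(x_0)\big|\le\tfrac{L_i}2\|u_i\|^2 .
\]
Inequality \eqref{eq:u} follows from \eqref{eq:dual} and \eqref{eq:res}. The optimality condition of \eqref{eq:x0} reads
\begin{equation}\label{eq:h}
\sum_i(\lambda_i^{k+1}-\rho d_i^k)\in\partial h(x_0^{k+1}).
\end{equation}
Adding $\sum_i\nabla J_i(x_0^{k+1})$ and using \eqref{eq:res} gives \eqref{eq:stat}.
\end{proof}

The obstacle in Lemma~\ref{lem:desc} is the term $\ip{\epsilon^+}{d}$, which is linear in the step. We remove it by summation by parts around reference points. Call any points $a_i^k$ with $\|x_i^k-a_i^k\|\le r$ \emph{anchors}, and define
\[
\Phi^k:=\Lag^k+\sum_i\Big(4r\|\epsilon_i^k\|-\ip{\epsilon_i^k}{x_i^k-a_i^k}\Big).
\]

\begin{lemma}\label{lem:lyap}
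For any anchors, $\Phi^1=\Lag^1$, and for $k\ge1$,
\begin{gather}
\Phi^k\ge F(x_0^k)+\frac\rho8\sum_i\|u_i^k\|^2,\label{eq:low}\\
\Phi^{k+1}-\Phi^k\le-\frac\rho{10}\delta_k^2+\sum_ib_i^k,\qquad b_i^k:=\ip{\epsilon_i^{k+1}}{a_i^{k+1}-a_i^k}.\label{eq:b}
\end{gather}
For each worker whose update is corrected and has $a_i^{k+1}=x_i^{k+1}$, the term $b_i^k$ may be replaced by $\frac\rho{20}\|d_i^k\|^2$.
\end{lemma}
\begin{proof}
The first claim holds because $\epsilon_i^1=0$. Inequality \eqref{eq:low} follows from \eqref{eq:sand} and
\[
\ip\epsilon u\ge-\frac\rho8\|u\|^2-\frac2\rho\|\epsilon\|^2\ge-\frac\rho8\|u\|^2-r\|\epsilon\|.
\]
By Lemma~\ref{lem:desc}, $\Phi^{k+1}-\Phi^k\le-\frac\rho5\delta_k^2+\sum_iE_i$, where
\[
E_i=\ip{\epsilon^+}{d}-\ip{\epsilon^+}{x^+-a^+}+\ip{\epsilon}{x-a}+r\|\Delta\epsilon\|+4r\big(\|\epsilon^+\|-\|\epsilon\|\big).
\]
The three inner products add up to $b_i^k-\ip{\Delta\epsilon}{x-a}$. Hence \eqref{eq:var} gives
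\[
E_i\le b_i^k+2r\big(\|\Delta\epsilon\|+2\|\epsilon^+\|-2\|\epsilon\|\big)\le b_i^k+6rt=b_i^k+\frac\rho{10}\|d\|^2,
\]
which proves \eqref{eq:b}. If the update is corrected and $a^+=x^+$, we use instead
\[
\ip{\epsilon^+}{d}\le\frac\rho{20}\|d\|^2+\frac5\rho\|\epsilon^+\|^2\le\frac\rho{20}\|d\|^2+r\|\epsilon^+\|.
\]
Together with $\|\Delta\epsilon\|\le\|\epsilon^+\|+\|\epsilon\|$ and \eqref{eq:C2}, this gives
\[
E_i\le\frac\rho{20}\|d\|^2+6r\|\epsilon^+\|-2r\|\epsilon\|\le\frac\rho{20}\|d\|^2+6rt .\qedhere
\]
\end{proof}

We now choose anchors that move only during long steps. They serve the analysis and are not computed by the algorithm.

\begin{lemma}\label{lem:anchors}
Under Assumption~\ref{as:geo}, there are $\nu>0$ and $D_0\in(0,\bar D]$, depending only on the problem data, $\rho$ and $\ell$, with the following property. Every $D$-admissible run with $D\le D_0$ and $\Lag^1\le\ell$ has anchors for which
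\begin{equation}\label{eq:key}
\Phi^{k+1}\le\Phi^k-\frac\rho{20}\delta_k^2\qquad\text{for all }k\ge1 .
\end{equation}
Moreover, whenever $\delta_k\le\nu$, there is a point $c$ such that $a_i^k=a_i^{k+1}=c$ for all $i$ and $\|x_0^{k+1}-c\|\le r$.
\end{lemma}
\begin{proof}
The function $F$ is continuous and $\partial F$ has a closed graph, so $S$ is compact. It is nonempty because it contains a minimizer. Each component of $S$ lies in an open ball of radius $r$. In a compact Hausdorff space, a component is the intersection of the clopen sets containing it \cite[Theorem 6.1.23]{engelking}. By compactness, one of these clopen sets already lies in that ball.

Take a finite cover of $S$ by such clopen sets and make it disjoint. This partitions $S$ into finitely many compact sets $S_j$, each contained in an open ball $B(c_j,r)$. Choose $\sigma>0$ so that the sets $U_j:=\{x:\dist(x,S_j)<\sigma\}$ are disjoint and $U_j\subset B(c_j,r)$. Define $a_i^k=c_j$ if $x_i^k\in U_j$, and $a_i^k=x_i^k$ if $x_i^k$ lies in no $U_j$.

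There is an $\eta>0$ such that
\begin{equation}\label{eq:eta}
\dist(z,\mathcal K)\le\eta\ \text{ and }\ \dist(0,\partial F(z))\le\eta\quad\Longrightarrow\quad\dist(z,S)<\sigma/2 .
\end{equation}
Otherwise, a sequence of violating points with $\eta\to0$ would accumulate at a stationary point in $\mathcal K\setminus S$. Set
\[
\nu:=\min\Big\{\eta,\frac\eta{2N\rho},\frac\sigma4\Big\},\qquad
D_0:=\min\Big\{\bar D,\frac{\rho\nu^2}{20N(\nu+2r)}\Big\},
\]
and note that $D_0\le\rho\nu/4$. We prove \eqref{eq:key} by induction. If it holds before index $k$, then $\Phi^k\le\Lag^1\le\ell$, so $x_0^k\in\mathcal K$ by \eqref{eq:low}.

Suppose $\delta_k\le\nu$. Then $\|u_i^{k+1}\|\le\nu$ by \eqref{eq:u}, and \eqref{eq:stat} gives
\[
\dist(0,\partial F(x_0^{k+1}))\le ND+\tfrac32N\rho\nu\le\eta .
\]
Also $\dist(x_0^{k+1},\mathcal K)\le\nu\le\eta$. By \eqref{eq:eta}, $\dist(x_0^{k+1},S_j)<\sigma/2$ for some $j$. All the points $x_i^k$ and $x_i^{k+1}$ lie within $2\nu\le\sigma/2$ of $x_0^{k+1}$, and hence in $U_j$. So the last claim holds with $c=c_j$, and every $b_i^k$ vanishes.

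Suppose $\delta_k>\nu$. Since $\|a_i^{k+1}-a_i^k\|\le\delta_k+2r$,
\[
\sum_ib_i^k\le ND(\delta_k+2r)\le\frac{ND(\nu+2r)}{\nu^2}\,\delta_k^2\le\frac\rho{20}\delta_k^2 .
\]
In both cases, \eqref{eq:b} implies \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic} and~\ref{as:geo} hold, and let $0<D\le D_0$. Every $D$-admissible run with $\Lag^1\le\ell$ is bounded and has the following properties.
\begin{enumerate}[(i)]
\item The steps, consensus errors and residuals satisfy
\[
\sum_{k\ge1}\delta_k^2\le\frac{20\Gamma}\rho,\qquad
\sum_{k\ge2}\sum_i\|x_i^k-x_0^k\|^2\le\frac{11\Gamma}\rho,\qquad
\sum_{k\ge1}\sum_i\|\Delta\epsilon_i^k\|\le\frac{30M\Gamma}\rho .
\]
\item Each $\epsilon_i^k$ converges to some $\epsilon_i^*$ with $\|\epsilon_i^*\|\le D$, and every limit point of the run satisfies
\[
x_i^*=x_0^*,\qquad\nabla J_i(x_0^*)+\lambda_i^*=\epsilon_i^*,\qquad\sum_i\lambda_i^*\in\partial h(x_0^*).
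\]
If worker $i$ makes infinitely many corrected updates, then $\epsilon_i^*=0$.
\item With $[s]_+=\max\{s,0\}$,
\[
\sum_{k\ge2}\big[\dist(0,\partial F(x_0^k))-ND\big]_+^2\le46N\rho\Gamma .
\]
\item If the run is generated by Algorithm~\ref{alg}, then over all workers and all iterations it uses at most
\[
2N+\frac{11\Gamma}{\rho R^2}\ \text{ full solves}\qquad\text{and}\qquad\frac{80M\Gamma}{(1-q)\rho D}\ \text{ corrector steps}.
\]
\item Suppose that only finitely many updates are corrected, as in Algorithm~\ref{alg}. If the $J_i$ are real analytic and $h$ is semialgebraic, then $\sum_k\delta_k<\infty$ and the whole primal-dual sequence converges.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:low} and \eqref{eq:key}, $x_0^k\in\mathcal K$ and the $u_i^k$ are bounded. The multipliers are then bounded by \eqref{eq:res}.

(i) Summing \eqref{eq:key} and using $\Phi^k\ge F_*$ gives the first bound. Summing \eqref{eq:var} and using $\epsilon_i^1=0$ gives the third. By \eqref{eq:u},
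\[
\|u_i^{k+1}\|^2\le\tfrac12\|d_i^k\|^2+4D\|\Delta\epsilon_i^k\|/\rho^2 ,
\]
so the second sum is at most $(10+\frac13)\Gamma/\rho$.

(ii) The residuals have finite variation and therefore converge. By (i), $u_i^k\to0$ and $d_i^k\to0$, and we may pass to the limit in \eqref{eq:res} and \eqref{eq:h}. If \eqref{eq:C2} holds for infinitely many $k$, then $\|\epsilon_i^*\|\le\frac13\|\epsilon_i^*\|$.

(iii) By \eqref{eq:stat} and Cauchy--Schwarz, the term with index $k+1$ is at most
\[
N\rho^2\sum_i\big(2\|d_i^k\|^2+\tfrac12\|u_i^{k+1}\|^2\big).
\]
Now apply (i).

(iv) The iterations $k=0,1$ contain at most $2N$ full solves. Each later one requires $\|u_i^k\|>R$, and these events are counted by (i). By Lemma~\ref{lem:newton}, each pass through the while loop lowers the residual norm by at least $(1-q)D$. By \eqref{eq:C1} and (i), the total decrease produced by corrector steps is at most
\[
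\sum_{k\ge1}\sum_i\big(2\|\Delta\epsilon_i^k\|+M\|d_i^k\|^2\big)\le\frac{80M\Gamma}\rho .
\]

(v) Take $k$ large throughout. All updates are then predicted. Since $\delta_k\to0$, Lemma~\ref{lem:anchors} shows that all anchors equal one fixed point $c$, and that $\|x_0^k-c\|\le r$. Put
\begin{gather*}
T_k:=\sum_{j\ge k}\delta_j^2,\qquad \Psi^k:=\Lag^k-\sum_i\ip{\epsilon_i^k}{x_i^k-c},\\
\tilde F(x):=F(x)-\sum_i\ip{\epsilon_i^*}{x-c}.
\end{gather*}
By \eqref{eq:P}, we have $\|u_i^{k+1}\|\le\frac12\|d_i^k\|$ and $\sum_i\|\epsilon_i^k-\epsilon_i^*\|\le\frac M2T_k$. Lemma~\ref{lem:desc} and \eqref{eq:sand} give, respectively,
\begin{gather*}
\Psi^{k+1}-\Psi^k\le-\frac\rho5\delta_k^2+2r\sum_i\|\Delta\epsilon_i^k\|\le-\frac\rho6\delta_k^2,\\
\big|\Psi^{k+1}-\tilde F(x_0^{k+1})\big|\le\frac\rho4\delta_k^2+\frac\rho{60}T_{k+1}.
\end{gather*}
Thus $\Psi^k$ and $\tilde F(x_0^k)$ have a common finite limit $\Psi^*$, and $\Psi^{k+1}-\Psi^*\ge\frac\rho6T_{k+1}$. Let $C$ denote constants independent of $k$. These bounds and \eqref{eq:stat} yield
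\begin{equation}\label{eq:KLprep}
\tilde F(x_0^{k+1})-\Psi^*\ge\frac{3\rho}{20}T_k-\frac{2\rho}5\delta_k^2,\qquad
\dist(0,\partial\tilde F(x_0^{k+1}))\le C(\delta_k+T_k).
\end{equation}

We use the {\L}ojasiewicz inequality \cite[Theorem 3.1]{BDL}: near a stationary point $z$ of a continuous subanalytic function $f$, one has $|f(x)-f(z)|^\kappa\le C\dist(0,\partial f(x))$ for some $C$ and some $\kappa\in(0,1)$. The function $\tilde F$ is continuous and subanalytic. The limit points of $(x_0^k)$ form a compact set of stationary points of $\tilde F$, all with value $\Psi^*$. A finite cover of this set gives one exponent $\kappa\in[\frac12,1)$ that is valid at $x_0^{k+1}$ for all large $k$. Hence \eqref{eq:KLprep} implies
\[
T_k\le C(\delta_k+T_k)^{1/\kappa}+C\delta_k^2 .
\]
Since $T_k\to0$ and $1<1/\kappa\le2$, it follows that $T_k^\kappa\le C\delta_k$. As long as $T_k>0$, concavity of $s\mapsto s^{1-\kappa}$ now gives
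\[
\delta_k\le C\,\frac{T_k-T_{k+1}}{T_k^\kappa}\le\frac C{1-\kappa}\big(T_k^{1-\kappa}-T_{k+1}^{1-\kappa}\big).
\]
So $\sum_k\delta_k<\infty$. The primal iterates converge, and the multipliers converge by \eqref{eq:res} and (ii).
\end{proof}

\begin{remark}[Locally Lipschitz Hessians]\label{rem:local}
Restrict to $D\le1$. In the induction of Lemma~\ref{lem:anchors}, the inequality $\Phi^k\le\ell$ bounds $x_0^k$, $x_i^k$, $\lambda_i^k$ and $\lambda_i^{k-1}=\lambda_i^k-\rho u_i^k$ independently of $M$, $D$ and $k$. It therefore also bounds $x_0^{k+1}$ and $\hat x_i^{k+1}$. All corrector iterates and the exact solution lie within $2\|\hat\epsilon_i^{k+1}\|/\gamma_i$ of $\hat x_i^{k+1}$, because their residuals are no larger. So $M$ need only be a Lipschitz constant on a ball fixed in advance. In particular, if $F$ is coercive with at most countably many stationary points, the global constant $M$ can be replaced by the requirement $J_i\in C^3$.
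\end{remark}

\section{Implementation aspects}
\subsection{Anchored sADMM}\label{sec:anchored}
Assumption~\ref{as:geo} may be hard to check, and $D_0$ comes from a compactness argument. Both can be avoided if the workers store their anchors. Let $a_i^k$ be the most recent corrected iterate of worker $i$, starting from $a_i^1=x_i^1$. Call an admissible run \emph{anchored} if an update is predicted only when $\|\hat x_i^{k+1}-a_i^k\|\le r$. Algorithm~\ref{alg} becomes anchored when the following test is inserted after line~\ref{line:pred}:
\begin{center}
\textbf{if} $\|\hat x_i^{k+1}-a_i^k\|>r$ \textbf{then} apply \eqref{eq:corr} once to $x_i^{k+1}$.
\end{center}
The test needs one stored vector, an upper bound on $M$, and no communication.

\begin{theorem}\label{thm:anchored}
Let Assumption~\ref{as:basic} hold, and let $0<D\le\rho^2/(360M)$. Every anchored $D$-admissible run, from any starting point, satisfies (i)--(iii) of Theorem~\ref{thm:main}. For Algorithm~\ref{alg} with the additional test, the bounds in (iv) hold for the full solves and for the passes through the while loop. Up to iteration $K$, the test adds at most
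\[
\sqrt{\frac{20NK\Gamma}{\rho r^2}}+\frac{2\Gamma}{\rho r^2}
\]
corrector steps.
\end{theorem}
\begin{proof}
The stored points are anchors in the sense of Section~\ref{sec:conv}. A predicted update leaves its anchor unchanged, so $b_i^k=0$. A corrected update has $a_i^{k+1}=x_i^{k+1}$, so $b_i^k$ may be replaced by $\frac\rho{20}\|d_i^k\|^2$. Lemma~\ref{lem:lyap} therefore gives \eqref{eq:key}. The proofs of (i)--(iv) used Assumption~\ref{as:geo} only through this inequality.

Suppose the test fires at iteration $k$, and $a_i^k=x_i^j$ is the latest corrected iterate. Then
\[
r<\sum_{l=j}^k\|d_i^l\|+\|x_i^{k+1}-\hat x_i^{k+1}\|.
\]
For each worker, these index ranges are disjoint. Sum over all firings up to iteration $K$. The first terms add up to at most $\sqrt{20NK\Gamma/\rho}$, by Cauchy--Schwarz and (i). The second terms add up to at most $\frac3{2\rho}\cdot\frac{40M\Gamma}\rho=\frac{2\Gamma}{\rho r}$, by \eqref{eq:C1} and (i). Dividing by $r$ finishes the proof.
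\end{proof}

For a small $\varepsilon$, take $D=\varepsilon/(2N)$. By (iii), at most $184N\rho\Gamma/\varepsilon^2$ indices $k\ge2$ in the entire run have $\dist(0,\partial F(x_0^k))>\varepsilon$. The first $O(\varepsilon^{-2})$ iterations contain only $O(\varepsilon^{-1})$ corrector steps.

\subsection{Decreasing tolerances and stochastic sADMM}
Admissibility allows additional corrections at arbitrary times. This gives a cheap way to remove the remaining bias.

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:main} or~\ref{thm:anchored}, suppose that one of the following holds:
\begin{enumerate}[(a)]
\item the while loop uses tolerances $D_k\in(0,D]$ with $D_k\to0$;
\item every worker makes infinitely many corrected updates, however rarely.
\end{enumerate}
Then $\dist(0,\partial F(x_0^k))\to0$, and every limit point is a KKT point of the consensus problem.
\end{corollary}
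\begin{proof}
In both cases $\epsilon_i^*=0$ for all $i$. Apply (i), (ii) and \eqref{eq:stat}.
\end{proof}

The stochastic variant \cite[Section 5.2]{KK} makes full solves with geometrically decreasing probabilities. Every realization is admissible, and by the Borel--Cantelli lemma it almost surely has finitely many full solves. Hence, under the hypotheses of Theorem~\ref{thm:main}, parts (i)--(iii), the corrector count in (iv), and part (v) hold almost surely. If the independent draws instead use probabilities with a divergent sum, Corollary~\ref{cor:exact}(b) applies almost surely.

\subsection{sADMM without corrector steps}
Several experiments in \cite{KK} use no corrector steps, so that no tolerance is enforced. For a large penalty, the predictor alone suffices.

\begin{corollary}
Let parts 1 and 2 of Assumption~\ref{as:basic} hold. Initialize as in Remark~\ref{rem:init}, and suppose that $\{F\le F(x^0)\}$ is bounded. For all sufficiently large $\rho$, the run that uses only predicted updates after the first full solve satisfies (i) and (ii), and
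\[
\limsup_{k\to\infty}\dist(0,\partial F(x_0^k))\le\sum_i\|\epsilon_i^*\|\le\frac{10M(F(x^0)-F_*)}\rho .
\]
\end{corollary}
\begin{proof}
Take $D=\bar D$, and consider the anchored run that corrects only if $\|\hat\epsilon_i^{k+1}\|>\bar D$ or $\|\hat x_i^{k+1}-a_i^k\|>r$. By Remark~\ref{rem:init}, $\Gamma\le F(x^0)-F_*$. By \eqref{eq:low} and \eqref{eq:key}, all $x_i^k$ are bounded uniformly in large $\rho$. By (i) and \eqref{eq:C1}, so are all $\hat x_i^{k+1}$ and $\hat\epsilon_i^{k+1}$. Since $r$ and $\bar D$ tend to infinity with $\rho$, no correction occurs for large $\rho$. Then \eqref{eq:P} gives $\sum_i\|\epsilon_i^*\|\le\frac M2\sum_k\delta_k^2\le10M\Gamma/\rho$, and \eqref{eq:stat} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}
This section uses explicit runs, rather than numerical experiments, to show which hypotheses are needed. Take $N=1$, $h=0$ and $\lambda^0=0$, and write $\xi^k=x_1^k$, $d^k=\xi^{k+1}-\xi^k$ and $J=J_1$. For $\rho=1$, equations \eqref{eq:x0} and \eqref{eq:dual} give $x_0^{k+1}=\xi^k+\lambda^k$ and $\lambda^{k+1}=d^k$. A full solve followed by predicted updates is therefore described by
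\begin{equation}\label{eq:rec}
\nabla J(\xi^1)+d^0=0,\qquad \big(I+\nabla^2J(\xi^k)\big)d^k=d^{k-1}\quad(k\ge1),
\end{equation}
and $\epsilon^k=\nabla J(\xi^k)+d^{k-1}$. Here $u^1=d^0$ and $u^{k+1}=-\nabla^2J(\xi^k)d^k$. Consequently, if $\|\nabla^2J\|<1$, any solution of \eqref{eq:rec} with all $\|\epsilon^k\|\le D$ and all $\|d^k\|\le R$ is a run of Algorithm~\ref{alg}.

\subsection{Persistent motion on a coercive problem}
\begin{theorem}\label{thm:sharp}
There is an absolute constant $C_0$ with the following property. Let $\rho,L,M,R>0$ with $\rho>3L$. There is a coercive $J\in C^\infty(\R^6)$ with $\|\nabla^2J\|\le L$ and an $M$-Lipschitz Hessian, whose stationary set has diameter at most $C_0\rho/M$. For this $J$, there are tolerances $D_j\to0$ and a bounded sequence of starting points such that the $j$th run of Algorithm~\ref{alg} satisfies
\[
\|x_1^{k+1}-x_1^k\|\ge\frac{D_j}{2\rho}\qquad\text{for all }k .
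\]
\end{theorem}
\begin{proof}
It suffices to treat $\rho=1$ and arbitrary $L<1/3$ and $R$, with an absolute constant $M_0$ in place of $M$ and with diameter at most $8$. Indeed, replace $J$ by $\rho s^2J(\cdot/s)$, where $s=\rho M_0/M$, and use the penalty $\rho$. This multiplies the primal iterates and $R$ by $s$, the tolerances by $\rho s$, and $L$ by $\rho$. The general case follows with $C_0=8M_0$.

\emph{Step 1: rotating solutions.} Let $m\ge2$ be an integer. Identify $\R^4$ with $\mathbb C^2$, with points $z=(z_1,z_2)$ and the real inner product. Define
\[
Q_\theta z=(e^{\iu\theta}z_1,e^{\iu m\theta}z_2),\qquad\Omega z=(\iu z_1,\iu mz_2),\qquad z_*=(1,1/m).
\]
Fix a smooth $\psi$, supported in $(-\frac12,\frac12)$, with $\psi(s)=s$ near $0$. The functions
\[
A_1=\frac{\psi(m|z_1|-m)}m,\qquad A_2=\frac{\psi(m|z_2|-1)}m,\qquad A_3=\operatorname{Im}\big(z_2\bar z_1^{\,m}\big)
\]
are smooth and invariant under every $Q_\theta$. They vanish at $z_*$, where their gradients are $(1,0)$, $(0,1)$ and $(-\iu,\iu)$. We seek
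\[
f_\theta=\alpha A_1A_2+\theta(\beta_1A_1+\beta_2A_2+\beta_3A_3),
\]
with real coefficients depending on $\theta$, such that
\begin{equation}\label{eq:rot}
\nabla^2f_\theta(z_*)(Q_\theta-I)z_*=(2I-Q_\theta-Q_{-\theta})z_* .
\end{equation}
This is a real $4\times4$ linear system for $(\alpha,\beta_1,\beta_2,\beta_3)$. To find its limit as $\theta\to0$, use
\begin{gather*}
(Q_\theta-I)z_*=\theta\,\Omega z_*-\tfrac{\theta^2}2(1,m)+O(\theta^3),\qquad \Omega z_*=(\iu,\iu),\\
\nabla^2(A_1A_2)(z_*)v=(\operatorname{Re}v_2,\operatorname{Re}v_1),\qquad
\nabla^2A_l(z_*)\,\Omega z_*=\Omega\nabla A_l(z_*).
\end{gather*}
The last identity comes from differentiating $\nabla A_l(Q_\theta z_*)=Q_\theta\nabla A_l(z_*)$. After division by $\theta^2$, system \eqref{eq:rot} converges to
\[
-\frac\alpha2(m,1)+\beta_1(\iu,0)+\beta_2(0,\iu m)+\beta_3(1,-m)=(1,m).
\]
The four columns are nonzero and orthogonal. Hence \eqref{eq:rot} is solvable for all small $\theta>0$, and
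\[
\alpha\to\alpha_0:=-\frac{4m}{m^2+1},\qquad\beta_1,\beta_2\to0,\qquad\beta_3\to\beta_*:=\frac{1-m^2}{1+m^2}.
\]
In particular, $f_\theta\to f_0:=\alpha_0A_1A_2$ with all derivatives, uniformly on compact sets. Put
\[
e_\theta:=\nabla f_\theta(z_*)+(I-Q_{-\theta})z_*=\theta\big[\beta_*(-\iu,\iu)+(\iu,\iu)\big]+o(\theta).
\]
The bracket has norm $\sqrt{2+2\beta_*^2}<2$. So, for small $\theta>0$,
\begin{equation}\label{eq:size}
\|e_\theta\|\le2\theta,\qquad\theta\le\|(Q_\theta-I)z_*\|\le2\theta .
\end{equation}

\emph{Step 2: one function for all $j$.} Write $\xi=(z,y,\tau)\in\mathbb C^2\times\R\times\R$. The variable $\tau$ selects the tolerance, and $y$ distinguishes the first iteration from the later ones. Put
\[
y^k:=\tfrac12\min\{R,1\}\,(1+1/m)^{1-k}.
\]
Choose smooth functions as follows:
\begin{itemize}
\item $\chi(y)\in[0,1]$ equals $1$ near $[y^1,\infty)$ and $0$ near $(-\infty,y^2]$;
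\item the $\chi_j(\tau)$, $j\ge1$, have disjoint supports, and $\chi_j=1$ near $1/j$;
\item $\zeta(\xi)$ equals $1$ for $\|\xi\|\le3$ and $0$ for $\|\xi\|\ge4$, and does not depend on $m$.
\end{itemize}
Define
\begin{align*}
J(\xi)&=f_0(z)+\frac{|y|^2}{2m}+\frac{(1-\zeta(\xi))\|\xi\|^2}m+\sum_{j\ge1}P_j(\xi),\\
P_j(\xi)&=\zeta(\xi)\chi_j(\tau)\big[f_{\theta_j}(z)-f_0(z)-\chi(y)\ip{e_{\theta_j}}{z}\big].
\end{align*}
By Step 1, we can choose $0<\theta_j\le\min\{1/j,R/4\}$ so that \eqref{eq:rot} and \eqref{eq:size} hold and $\|P_j\|_{C^{j+2}}\le2^{-j}/m$. Then $J\in C^\infty$.

For $0\le p\le3$, the derivatives of order $p$ of $A_1$ and $A_2$ are $O(m^{p-1})$, with absolute constants. Since $|\alpha_0|\le4/m$, those of $f_0$ are $O(m^{p-3})$. Thus $\|\nabla^3J\|\le M_0$ for an absolute constant $M_0$, and $\|\nabla^2J\|=O(1/m)$. We take $m$ so large that $\|\nabla^2J\|\le L$.

For $\|\xi\|>4$ we have $J=f_0(z)+|y|^2/(2m)+\|\xi\|^2/m$, and $f_0$ is supported in $\|z\|\le2$. So $J$ is coercive. A stationary point in this region would have $y=\tau=0$, hence $\|z\|>4$ and $\nabla_zJ=2z/m\ne0$. All stationary points therefore satisfy $\|\xi\|\le4$.

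\emph{Step 3: the run.} Fix $j$, write $\theta=\theta_j$, and set
\[
D_j=2\theta,\qquad\xi^k=\big(Q_{(k-1)\theta}z_*,\,y^k,\,1/j\big),\quad k\ge0 .
\]
These points satisfy $\|\xi^k\|<3$. Near $\xi^k$ with $k\ge2$, we have $J=f_\theta(z)+|y|^2/(2m)$. Near $\xi^1$ there is the additional linear term $-\ip{e_\theta}z$.

The $z$-part of the first equation in \eqref{eq:rec} is the definition of $e_\theta$. The $z$-part of the second is \eqref{eq:rot} rotated by $Q_{(k-1)\theta}$. The $y$-parts follow from $(1+1/m)y^k=y^{k-1}$, and the $\tau$-parts vanish. For $k\ge2$, the residual is $\epsilon^k=(Q_{(k-1)\theta}e_\theta,0,0)$. By \eqref{eq:size},
\[
\|\epsilon^k\|\le D_j,\qquad \frac{D_j}2\le\|d^k\|\le2\theta+\frac{y^1}m\le R .
\]
Hence $(\xi^k)$ is a run of Algorithm~\ref{alg} with the stated property.
\end{proof}

For $\rho\ge4L$, this problem satisfies the assumptions of \cite{KK}. Since $J$ and $\rho$ are fixed while $D_j\to0$, no bound $\tilde D=O(D^2)$ holds under those assumptions alone. The values $\Lag^1$ are bounded in $j$, so the example also shows that $r$ in Assumption~\ref{as:geo} cannot be replaced by $2C_0\rho/M$, whatever the ratio $\rho/L>3$.

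\subsection{Unbounded sublevel sets}
Boundedness of $\mathcal K$ cannot be dropped from Theorem~\ref{thm:main} either. Keep $\rho=1$, and take $m\ge4$, $y^k$ and $\chi$ as above. Let $\phi$ be smooth and bounded, with bounded derivatives, $\phi'<0$, and $\phi(x)=e^{-x}$ for $x\ge0$. For small $\mu>0$, the function
\[
J(x,y)=\mu(1+3\chi(y))\phi(x)+\frac{|y|^2}{2m}
\]
satisfies Assumption~\ref{as:basic} and has no stationary point. For small $D$, choose $x^1$ with $4\mu e^{-x^1}=D$ and start from $(x^1-D,y^0)$. The solution of \eqref{eq:rec} has second coordinate $y^k$. Its steps $s^k$ in the first coordinate satisfy $0<s^k\le s^0=D$ and
\[
s^k=D-\sum_{l=1}^kJ_{xx}(\xi^l)s^l\ge D-D^2-\mu e^D\int_{x^1}^\infty e^{-x}\,dx\ge\frac D2 .
\]
For $k\ge2$, we have $\|\epsilon^k\|=|s^{k-1}-\mu e^{-x^k}|\le D$. So this is a run of Algorithm~\ref{alg}, and its steps never vanish.

\subsection{The limiting residual}
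With the same notation, take
\[
J(x,y)=\frac{|x|^2+|y|^2}{2m}-D\chi(y)\sin x,
\]
which is strongly convex for small $D$. Starting from $(-D,y^0)$, recursion \eqref{eq:rec} gives $\xi^1=(0,y^1)$ and $\epsilon^2=(D,0)$. From then on the run stays in a half-plane where $J$ is quadratic, so the residual never changes. Thus $\|\epsilon_i^*\|=D$ occurs, and Algorithm~\ref{alg} with a fixed tolerance need not reach exact stationarity. In particular, the bound $D^2/(2L_i)$ on $\|\epsilon_i^*\|^2$ stated in \cite[Theorem 2]{KK} must in general read $D^2$, as one sees by multiplying $J$, $\rho$ and $D$ by a large constant.

\section{Conclusion}
With a small fixed tolerance, sADMM reaches exact consensus and eventually needs just one linear solve per worker and iteration. This holds when the initial sublevel set is bounded and the components of its stationary set are small compared with $\rho/M$. The limit points are exactly stationary for one linear perturbation of the objective, of slope at most $ND$. The scale $\rho/M$ is optimal for the unmodified algorithm, and one local distance test secures exact consensus without the geometric hypothesis. We have not determined the best constant in the threshold. Nor have we treated local inequality constraints, where a change of active set destroys the quadratic residual estimate used here.

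\end{document}
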